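\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title[$L^p$-norms and the dual log-barrier]
{$L^p$-norms and the dual log-barrier: a short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a theorem of Lasserre and Zeron, which recovers a
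concave value function as the limit of the infima of dual barrier functions
built from $L^p$-norms. The upper bound comes from evaluating the barrier
at one explicit point, and the lower bound from the inequality $\e^t\geq t$
on one ball. We also show that the original statement needs one exception:
it is false exactly when the problem is feasible but not strictly feasible.
In every other case we prove it, under weaker hypotheses.
\end{abstract}

\keywords{value function; logarithmic barrier; Cram\'er transform;
Slater's condition}
\subjclass[2020]{90C25, 90C46}
\maketitle

\section{Introduction}

Given a convex cone $\X\subseteq\R^n$, a continuous objective $f:\X\to\R$
and a continuous constraint map $\omega:\X\to\R^m$, write $g(\y)$ for the
value of the problem
\begin{equation}\label{value}
\PP:\quad g(\y)\,:=\,\sup\,\{f(\x):\x\in\X,\ \omega(\x)\leq\y\},
\qquad\y\in\R^m.
\end{equation}
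Inequalities between vectors, strict or not, are componentwise. The function
$g$ is nondecreasing, and its domain is
$\dom g:=\{g>-\infty\}=\omega(\X)+\R^m_+$. Hence $\y\in\inte\dom g$ if and
only if $\PP$ is \emph{strictly feasible}, that is, $\omega(\x)<\y$ for some
$\x\in\X$.

The Lagrangian dual $\PP^*$ minimizes
$\lambda'\y+\sup_\X(f-\lambda'\omega)$ over the convex set
\[
\D\,:=\,\big\{\lambda\in\R^m_+:\ \textstyle\sup_\X(f-\lambda'\omega)<\infty\big\},
\]
whose relative interior we denote by $\ri\D$. Lasserre and Zeron \cite{LZ}
smooth this dual by setting, for $p\geq1$ and $\lambda\in\ri\D$,
\begin{equation}\label{phi}
\phi_p(\lambda;\y)\,:=\,\lambda'\y
+\ln\big\|\e^{f-\lambda'\omega}\big\|_{L^p(\X)}
-\frac1p\sum_{j=1}^m\ln(p\lambda_j),
\end{equation}
and $g_p(\y):=\inf\{\phi_p(\lambda;\y):\lambda\in\ri\D\}$. They identify
$p\,g_p$ as a Cram\'er transform and, for conic programs, $\phi_p$ as the
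logarithmic barrier of $\PP^*$ plus a constant. Their main theorem
\cite[Theorem 4]{LZ} asserts that
\begin{equation}\label{formula}
g(\y)\,=\,\lim_{p\to\infty}g_p(\y).
\end{equation}
Its hypotheses are that $g$ is concave, upper semicontinuous and majorized
by a linear function, that $\ri\D\neq\emptyset$, and that each
$\lambda\in\ri\D$ has a finite exponent $q\geq1$ with
$\e^{f-\lambda'\omega}\in L^q(\X)$.

The argument in \cite{LZ} is the only one we know in this generality. It
writes $g$ as a Legendre--Fenchel biconjugate, applies a lemma on the
convergence of $L^p$-norms on two different subsets of $\R^{n+m}$, one of
them built with slack variables, and uses a second lemma to exchange a limit
with an infimum.

\smallskip
{\bf Contribution.} We prove \eqref{formula} by two direct estimates, using
neither lemma, no conjugate functions and no extra variables. In more
detail:

$\bullet$ To bound $g_p(\y)$ from above we evaluate $\phi_p$ at a single
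point, a weighted mean of a Lagrange multiplier and a point where the norm
is finite. To bound it from below we integrate over a single ball of
strictly feasible points, where $\e^t\geq t$ removes all dependence on
$\lambda$.

$\bullet$ The proof needs fewer hypotheses. Integrability at one point of
$\ri\D$ is enough, and upper semicontinuity and the linear majorant are not
used.

$\bullet$ The theorem is stated in \cite{LZ} with no restriction on $\y$,
and in that form it is false, already for a linear program in one variable
(Example \ref{ex}). Theorem \ref{main} computes the limit at \emph{every}
$\y\in\R^m$. It proves \eqref{formula} wherever $\PP$ is strictly feasible
or infeasible, and disproves it at all remaining points. Corollary
\ref{cor} gives a variant that has no exceptions.

\smallskip
The ingredients are classical. Splitting $\e^{ph}$ as
$\e^{qh}\e^{(p-q)h}$, and restricting an integral to a set where $h$ is
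almost maximal, are the two halves of Laplace's method, and both occur in
the proof of \cite[Lemma 1]{LZ}. What shortens the upper bound here is the
use of \emph{different} multipliers in the two factors. Our lower bound is a
local form of the inequality that \cite{LZ} obtains with slack variables.
The role of strict feasibility, and the argument along a ray in Theorem
\ref{main}(b), are familiar from interior point methods; see e.g.\
\cite{RTV}. For the related question of where a Cram\'er transform is
finite, see \cite{Vys}. Lasserre \cite{Las} has recently revisited the
linear and semidefinite cases from the viewpoint of maximum entropy, taking
the convergence from interior point theory.

\section{Main result}

We first fix conventions and list what we borrow from convex analysis.

\subsection{Preliminaries}
Throughout, $\X$ has nonempty interior and the points of $\ri\D$ have
positive coordinates. Both conditions are implicit in \cite{LZ}, since
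otherwise \eqref{phi} contains the logarithm of zero. The value
$\phi_p=+\infty$ is allowed. We write $\one=(1,\ldots,1)'$, and $|B|$ for
the Lebesgue measure of $B$.

Fix $\y$ and let $L(\x,\lambda):=f(\x)+\lambda'(\y-\omega(\x))$ be the
Lagrangian. It is affine in $\lambda$, and $\D$ consists of the
$\lambda\geq0$ for which $L(\cdot,\lambda)$ is bounded above. If
$\lambda\in\D$ then $g(\y)\leq\sup_\X L(\cdot,\lambda)$, so $g$ never
equals $+\infty$ when $\D\neq\emptyset$. Definition \eqref{phi} reads
\begin{equation}\label{ratio}
\e^{p\,\phi_p(\lambda;\y)}\,=\,
\frac{\int_\X\e^{pL(\x,\lambda)}\,d\x}{\prod_{j=1}^m(p\lambda_j)}.
\end{equation}

We use three textbook facts.
\begin{itemize}
\item[(F1)] A concave function $g:\R^m\to\R\cup\{-\infty\}$ is continuous at
each $\y\in\inte\dom g$ and has a supergradient $\mu$ there, that is,
$g(\z)\leq g(\y)+\mu'(\z-\y)$ for all $\z$
\cite[Theorems 10.1 and 23.4]{Roc}.
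\item[(F2)] If $C$ is convex, $u\in\ri C$, $v\in C$ and $0<t\leq1$, then
$tu+(1-t)v\in\ri C$ \cite[Theorem 6.1]{Roc}. In particular $\inte\X$ is
dense in $\X$.
\item[(F3)] If $C$ is convex with nonempty interior and
$\y\notin\inte C$, then some $\bd\neq0$ satisfies $\bd'(\z-\y)\geq0$ for all
$\z\in C$ \cite[Theorem 11.3]{Roc}.
\end{itemize}

\subsection{Convergence for the dual barrier}

\begin{theorem}\label{main}
Let $g$ be concave, and suppose that $\e^{f-\nu'\omega}\in L^q(\X)$ for some
$\nu\in\ri\D$ and some $q\in[1,\infty)$.
\begin{itemize}
\item[(a)] If $\y\in\inte\dom g$, then $g_p(\y)\to g(\y)$ as $p\to\infty$.
\item[(b)] If $\y\notin\inte\dom g$, then $g_p(\y)=-\infty$ for all
$p\geq q$.
\end{itemize}
Thus \eqref{formula} holds if and only if $\PP$ is strictly feasible or
infeasible.
\end{theorem}

\begin{proof}
(a) \emph{Upper bound.} Let $\mu$ be a supergradient of $g$ at $\y$. Then
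$\mu\geq0$ because $g$ is nondecreasing, and
$f(\x)\leq g(\omega(\x))\leq g(\y)+\mu'(\omega(\x)-\y)$ on $\X$. So
$L(\cdot,\mu)\leq g(\y)$, and $\mu\in\D$. For $p\geq q$ define $\lambda$ by
\[
p\lambda\,=\,q\nu+(p-q)\mu.
\]
Then $\lambda\in\ri\D$ by (F2), and
\[
pL(\x,\lambda)\,\leq\,qL(\x,\nu)+(p-q)\,g(\y),\qquad p\lambda\,\geq\,q\nu.
\]
Inserting these in the numerator and denominator of \eqref{ratio} gives
\begin{equation}\label{upper}
p\,g_p(\y)\,\leq\,p\,\phi_p(\lambda;\y)\,\leq\,
q\,\phi_q(\nu;\y)+(p-q)\,g(\y).
\end{equation}
As $\phi_q(\nu;\y)$ is finite, $\limsup_p g_p(\y)\leq g(\y)$.

\emph{Lower bound.} Let $a<g(\y)$. By (F1), $g(\y-2\delta\one)>a$ for some
$\delta>0$. The set $\{\x\in\X:f(\x)>a,\ \omega(\x)<\y-\delta\one\}$ is
therefore nonempty. It is open in $\X$, so it meets $\inte\X$ and contains a
ball $B$. Integrating only over $B$ in \eqref{ratio} and using
$\e^t\geq t$, we get for every $\lambda\in\ri\D$
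\[
\e^{p\,\phi_p(\lambda;\y)}\,\geq\,
|B|\,\e^{pa}\prod_{j=1}^m\frac{\e^{p\lambda_j\delta}}{p\lambda_j}
\,\geq\,|B|\,\e^{pa}\,\delta^m.
\]
Hence $g_p(\y)\geq a+\frac1p\ln(|B|\delta^m)$. Since $a<g(\y)$ was
arbitrary, $\liminf_p g_p(\y)\geq g(\y)$.

\smallskip
(b) Apply (F3) to the convex set $\dom g=\omega(\X)+\R^m_+$. The resulting
$\bd\neq0$ satisfies $\bd\geq0$ and $\bd'(\y-\omega(\x))\leq0$ on $\X$. So
$L(\cdot,\nu+t\bd)\leq L(\cdot,\nu)$, and $\nu+t\bd\in\D$, for all $t\geq0$.
In fact $\nu+t\bd\in\ri\D$ by (F2), since it is the midpoint of $\nu$ and
$\nu+2t\bd$. Fix $p\geq q$ and put $\lambda=\nu+t\bd$ in \eqref{ratio}. With
$M:=\sup_\X L(\cdot,\nu)$, the numerator is at most
$\e^{(p-q)M}\int_\X\e^{qL(\x,\nu)}d\x<\infty$, while the denominator tends
to infinity with $t$. Hence $g_p(\y)=-\infty$.

The last assertion follows, because $g(\y)=-\infty$ exactly when $\PP$ is
infeasible.
\end{proof}

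\begin{rem}
Inequality \eqref{upper} is also an error bound: for $\y\in\inte\dom g$ and
$p\geq q$,
\[
g_p(\y)-g(\y)\,\leq\,\frac qp\,\big(\phi_q(\nu;\y)-g(\y)\big).
\]
Note also that the proof uses only the convexity of $\X$, and not that $\X$
is a cone.
\end{rem}

\subsection{Boundary points}
The exception in Theorem \ref{main} does occur under the hypotheses of
\cite{LZ}.

\begin{ex}[Linear programming]\label{ex}
Take $n=m=1$, $\X=\R_+$, $f=0$ and $\omega(x)=x$. Then $g=0$ on $\R_+$ and
$g=-\infty$ elsewhere, so $g$ is concave, upper semicontinuous and majorized
by the zero function. Moreover $\ri\D=(0,\infty)$ and
$\int_0^\infty\e^{-p\lambda x}dx=1/(p\lambda)$ for $\lambda>0$. All the
hypotheses of \cite[Theorem 4]{LZ} are met, and
\[
\phi_p(\lambda;y)\,=\,\lambda y-\frac2p\ln(p\lambda).
\]
For $y>0$ this gives $g_p(y)=\frac2p\big(1+\ln\frac y2\big)\to0=g(y)$. But
$g_p(0)=-\infty$ for every $p$, whereas $g(0)=0$.
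\end{ex}

The step of \cite{LZ} that fails here identifies the supremum of $\e^f$ on
$\{(\x,\z)\in\X\times\R^m_+:\omega(\x)+\z\leq\y\}$ with its essential
supremum. When $\PP$ is feasible but not strictly feasible, this set is
nonempty and has measure zero. The value $g(\y)$ can still be recovered by
relaxing the constraints, and this is where upper semicontinuity is useful.

\begin{cor}\label{cor}
Under the hypotheses of Theorem \ref{main}, if $g$ is also upper
semicontinuous, then
\[
g(\y)\,=\,\lim_{\varepsilon\downarrow0}\ \lim_{p\to\infty}\
g_p(\y+\varepsilon\one)\qquad\text{for every }\y\in\R^m.
\]
\end{cor}

\begin{proof}
Monotonicity and upper semicontinuity give
$g(\y+\varepsilon\one)\to g(\y)$ as $\varepsilon\downarrow0$. By Theorem
\ref{main} the inner limit exists and is at most $g(\y+\varepsilon\one)$,
which settles the case $g(\y)=-\infty$. If $g(\y)>-\infty$, then
$\y+\varepsilon\one\in\inte\dom g$ and the inner limit equals
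$g(\y+\varepsilon\one)$.
\end{proof}

\end{document}
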